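# Product Sequencing and Pricing under Cascade Browsing with Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade browse model of Tang and Yuan, how far a consumer browses depends neither on prices nor on how much she likes what she has seen. We study joint product selection, sequencing and pricing when she also pays to inspect each product and stops optimally. Valuations are independent, prices are at least production costs, and the consumer knows the sequence, the prices and the distributions. For any fixed number of consumer types and any fixed $\epsilon>0$, we find in polynomial time a solution with revenue at least $\mathrm{OPT}-O(\epsilon)W$, where $W$ is the maximum welfare. This gives a polynomial-time approximation scheme (PTAS) when valuations have monotone hazard rates or supports of bounded size, with arbitrary inspection costs and continuation probabilities. Some restriction on the distributions is necessary. For one consumer type and supports of size $h$, we give an $O(h)$-approximation and prove that an $h^{1-\epsilon}$-approximation is NP-hard.

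## 1. Introduction

We consider a platform that selects at most $B$ products, orders them and prices them. A consumer reads the list from the top and then buys her favorite among the products she has seen. Tang and Yuan [21] model her browsing by a cascade: after product $i$ she continues with probability $\theta_i$. They obtain a $(1/4-\epsilon)$-approximation for joint sequencing and pricing under multinomial logit (MNL) choice.

Their consumer is equally likely to continue after a perfect match and after a poor one, and she ignores the prices further down the list. We keep the cascade as a source of interruptions and let her decide, at every position, whether continuing is worth its cost. The platform then faces a bilevel problem, whose lower level is optimal search with recall.

This changes the structure of the problem. Let product 1 have value $1$ and inspection cost $1$. Let product 2 be free to inspect, with value $4^r$ with probability $4^{-r}/h$ for $r=1,\dots,h$, and value $0$ otherwise. Suppose there are no interruptions. Offered alone, product 1 earns nothing and product 2 earns less than $2/h$. Offered in this order at prices $1/2$ and $0$, they earn at least $1/3$, because the consumer inspects product 1 in order to reach product 2. Revenue is therefore far from subadditive, whereas the analysis in [21] rests on subadditivity.

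We make the following contributions. In all of them, valuations are independent and prices are at least production costs.

1. For a fixed number of consumer types, we give an approximation scheme whose additive error is $O(\epsilon)$ times the maximum welfare (Theorem 1). Welfare is measured net of inspection costs, so it can be far smaller than the valuations.
2. The scheme is a PTAS under a tail condition that covers monotone hazard rates and bounded support sizes (Theorem 2). For MNL, where the outside option is random, we obtain revenue $(1-O(\epsilon))\mathrm{OPT}-O(\epsilon)$ (Corollary 1). Continuous distributions are accessed through the queries described in Section 2.3.
3. For one type and general distributions with support size $h$, we determine the best exponent in the approximation ratio. A factor of $16h$ is achievable, and $h^{1-\epsilon}$ is NP-hard (Theorems 2 and 3).

**Literature Review:** Cascade models with additive rewards are solved exactly in [1, 16]. Aouad and Segev [3] give a PTAS for MNL display optimization, and Gallego et al. [15] give constant factors for product framing and pricing. In these two papers, as in [21], the browsing depth is exogenous.

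Weitzman [22] solves the consumer's problem when she chooses the order herself. Her purchase then reduces to a static choice [4, 17]. Boodaghians et al. [5] solve her problem for a prescribed order, and we optimize the instance that such a consumer is given. Ranking and steering of searching consumers are studied under particular demand structures in [11, 12, 13, 18, 19]. Chawla et al. [8] study the pricing of the inspections themselves. We know of no earlier approximation scheme for choosing the order and the prices against an optimally stopping consumer with recall.

Without inspection costs, interruptions or a cardinality constraint, our problem is unit-demand pricing. That problem is NP-hard for supports of size three [10]. It has a PTAS for monotone hazard rates [7] and, by Bowers et al. [6], for all finite distributions. Theorem 2 extends the guarantee of [7] to our setting, and Theorem 3 shows that the guarantee of [6] does not extend unless P = NP.

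We use several known ideas. Lemma 1 is a form of the discounting argument attributed to Nisan in [9]. Grouping unlikely events into blocks described by a few statistics follows [14, 20], and the trimming of the dynamic program is standard [23]. The vertex cover gadget was suggested by the reduction for interval-order scheduling in [2]. The main new steps are Lemma 5, which handles inspection costs that are unbounded relative to welfare, and the reduction of Section 5.

## 2. Preliminaries and Problem Formulation

There are $N$ products and $B$ positions. Product $i$ has a random valuation $v_i$ with $\mathbb E v_i^+<\infty$, an inspection cost $s_i\ge0$ and a continuation probability $\theta_i\in[0,1]$. Valuations are independent. We subtract production costs from valuations and prices, and require $p_i\ge0$. The outside option has value $0$.

*Some notations.* We write $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $x^-=(-x)^+$. When a sequence $S$ is fixed, we index its products by position. The reachability of position $t$ is $\Theta_t=\prod_{j<t}\theta_j$. The notation $O(\cdot)$ hides absolute constants.

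### 2.1 Phase 1: Forming a consideration set

The platform announces a sequence $S$ and prices $\mathbf p$. The consumer knows these and all parameters of the model, but not her realized valuations. Before each position $t$ she may stop. If she inspects $t$, she pays $s_t$, learns $v_t$ and adds $t$ to her consideration set. She is then interrupted with probability $1-\theta_t$, independently of everything else. An interruption ends her browsing.

### 2.2 Phase 2: Making a purchase

She takes the best of the outside option and the inspected products, where product $t$ gives utility $v_t-p_t$. She chooses her policy to maximize expected utility net of inspection costs. Let $\Phi(S,\mathbf p)$ be this maximum. As a maximum of affine nonincreasing functions of $\mathbf p$, it is convex and nonincreasing in $\mathbf p$.

Put $U_t=(v_t-p_t)^+$, and call the best utility seen so far her *holding*. At holding $m\ge0$, the expected immediate reward from inspecting $t$ is
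$$C_t(m)=\mathbb E(U_t-m)^+-s_t .$$
Her optimal gain from position $t$ onward satisfies
$$G_t(m)=\max\{0,\;C_t(m)+\theta_t\,\mathbb E\,G_{t+1}(m\vee U_t)\},\qquad G_{|S|+1}=0, \tag{1}$$
and $\Phi=G_1(0)$. Both $C_t$ and $G_t$ are nonincreasing and 1-Lipschitz.

A policy is described by the last position $\tau$ that she would inspect if never interrupted. Its gain is $\mathbb E\sum_{t\le\tau}\Theta_tC_t(m_t)$, where $m_t$ is the holding before $t$. Holdings never decrease, so
$$G_1(m)\le\max_{0\le r\le|S|}\sum_{t\le r}\Theta_tC_t(m). \tag{2}$$

### 2.3 Problem Formulation

Let $f(S,\mathbf p)$ and $f^-(S,\mathbf p)$ be the largest and smallest expected revenue under an optimal policy of the consumer. We allow $K$ consumer types, which all see the same sequence and prices. Type $j$ has probability $\lambda_j$ and its own distributions, inspection costs and continuation probabilities. The quantities $f$, $f^-$ and $\Phi$ are then averages over types.

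> **P.C** Maximize $f(S,\mathbf p)$
> **subject to:** $|S|\le B$ and $\mathbf p\ge0$.

Let $\mathrm{OPT}$ be the supremum. Let $W_j$ be the largest surplus of type $j$ over feasible sequences at zero prices, and call $W=\sum_j\lambda_jW_j$ the *maximum welfare*. Revenue plus consumer surplus is at most $W$, so $\mathrm{OPT}\le W$.

Let $w_j$ be the value of $\max_i(\mathbb Ev_i^+-s_i)^+$ for type $j$, and let $w=\max_j\lambda_jw_j$. By (2), $w_j\le W_j\le Nw_j$. We ignore types with $w_j=0$, since they produce neither surplus nor revenue.

Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer, and put $\eta=\epsilon^2$. Let $P\ge w$ satisfy $\mathbb E(v_i-P)^+\le\eta w/N$ for all products and types. We use two input models.

- For finite distributions with rational data, $\mathrm{size}$ is the input length, time is bit complexity, and $P$ can be taken to be the largest value.
- For other distributions, we assume unit-cost real arithmetic and queries to $\Pr[v_i\le x]$, to $\mathbb E(v_i-x)^+$ and to the inverse of the latter. Here $\mathrm{size}=N+\log_2(2P/w)$.

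## 3. Joint product selection, sequencing, and pricing

Revenue is discontinuous in the data, but surplus is not. We therefore begin by replacing revenue with a difference of two surpluses,
$$\Psi(S,\mathbf p)=\Phi(S,(1-\epsilon)\mathbf p)-\Phi(S,\mathbf p).$$

**Lemma 1.** *For all $S$ and $\mathbf p$,*
$$\epsilon f(S,\mathbf p)\le\Psi(S,\mathbf p)\le\frac{\epsilon}{1-\epsilon}f^-(S,(1-\epsilon)\mathbf p).$$

*Proof:* Consider a fixed policy with purchase probabilities $\mathbf d$. The discount raises its utility by exactly $\epsilon\,\mathbf p\cdot\mathbf d$. A policy that is optimal at $\mathbf p$ gives the first inequality. A policy that is optimal at $(1-\epsilon)\mathbf p$ gives the second. $\Box$

Let the menu $\mathcal P$ consist of $0$ and the numbers $2P(1-\eta)^r$, for integers $r\ge0$, that are at least $\eta w$.

**Lemma 2.** *Rounding $\mathbf p$ down to $\mathcal P$ changes each of $\Phi(S,\mathbf p)$ and $\Phi(S,(1-\epsilon)\mathbf p)$ by at most $3\eta W$.*

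*Proof:* Surplus can only increase. Capping prices at $2P$ adds at most $\sum_i\mathbb E(v_i-P)^+\le\eta w$. A capped price $p$ is then rounded to at least $(1-\eta)p-\eta w$. The additive part adds at most $\eta w$. By convexity, the multiplicative part adds at most $\eta\Phi(S,\mathbf 0)\le\eta W$. The same argument applies to the discounted prices because $2(1-\epsilon)P\ge P$. $\Box$

These lemmas lead to the following problem.

> **P.C.1** Maximize $\Psi(S,\mathbf p)$
> **subject to:** $|S|\le B$ and $\mathbf p\in\mathcal P^N$.

**Description of Algorithm 1.**

1. Find a solution $(S,\mathbf p)$ of **P.C.1** with additive error $O(\eta)W$, as described in Section 3.1.
2. Display $S$ at prices $(1-\epsilon)\mathbf p$.

### 3.1 An approximation scheme for P.C.1

An *offer* is a product together with a menu price. A *list* is a sequence of at most $B$ offers for distinct products. A *scenario* is a type together with a price multiplier, either $1$ or $1-\epsilon$. Our aim is to reproduce the surplus of an arbitrary list in all $2K$ scenarios at once.

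For each type $j$ we guess a unit of money in $[W_j,2W_j]$ from among the numbers $2^rw_j$, $0\le r\le\lceil\log_2N\rceil$. Until the end of Lemma 6 we work in one scenario and in its unit. The parameters are
$$L=\lceil3\ln(1/\eta)\rceil,\qquad A=2(2/\eta+1)(6L+13),\qquad A_1=3L+8,$$
$$u=2+\frac{A_1^2}{\eta},\qquad \delta=\frac{\eta^2}{uA^2},\qquad \bar q=\frac{14KA}{\delta},\qquad \gamma=\frac{\delta}{4\bar q}.$$

Whenever $U_t\le u$ and $U_t\in(r\eta,(r+1)\eta]$ for an integer $r\ge0$, we replace $U_t$ by $r\eta$. This lowers the surplus of each list by at most $\eta$. Queries to the rounded variable are easily answered from the original ones.

From now on $U_t$, $C_t$ and $G_t$ refer to the rounded utilities. On every list, $0\le G_t\le1$. Define
$$e_t(x)=1-\theta_t\Pr[U_t\le x],$$
the probability that offer $t$ produces an interruption or a utility above $x$.

**Lemma 3.** *For any set $I$ of offers in a list and any $x\ge0$,*
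$$\sum_{t\in I}C_t(x)^+\le1+\sum_{t\in I}e_t(x).$$
*If $x\ge1$, this also holds with $1-\theta_t$ in place of $e_t(x)$.*

*Proof:* Form the list of the offers in $I$ with $C_t(x)>0$. Let $Y_t$ be the utility of the policy that starts at $t$, takes the first utility above $x$, and otherwise buys nothing. Then
$$Y_t=C_t(x)+x\Pr[U_t>x]+(1-e_t(x))Y_{t+1},\qquad 0\le Y_t\le1.$$
Hence $C_t(x)+x\Pr[U_t>x]\le Y_t-Y_{t+1}+e_t(x)$, and summing proves the first claim. For the second, use $e_t(x)\le1-\theta_t+\Pr[U_t>x]$. $\Box$

Partition a list into consecutive nonempty blocks $I_1,\dots,I_q$, and define
$$a_k(x)=\sum_{t\in I_k}C_t(x)^+,\qquad b_k(x)=\sum_{t\in I_k}C_t(x)^-,$$
$$d_k(x)=\sum_{t\in I_k}e_t(x),\qquad \rho_k(x)=\prod_{t\in I_k}(1-e_t(x)).$$

The *levels* are $0,\eta,2\eta,\dots,2$. Consider an index $q'\le q$ and levels $\ell_1\le\dots\le\ell_{q'}$, and give block $k\le q'$ the weight $\omega_k=a_k(\ell_k)+d_k(\ell_k)$. The partition is *fine* if $q'$ and the levels can be chosen so that:

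- **(F1)** If $\ell_k>0$, then $\sum_{j<k}d_j(\ell_k-\eta)\ge L$.
- **(F2)** The sum $\sum_{k\le q'}d_k(2)$ is at most $3L+7$, and it is at least $3L+4$ if $q'<q$.
- **(F3)** $\sum_{k\le q'}\omega_k\le A$, and $\omega_k\le\delta$ whenever $k\le q'$ and $|I_k|>1$.

It is *strictly fine* if the inequalities in (F1) and (F2) hold with a margin of $1$, and (F3) holds with $A/2$ and $\delta/2$. Informally, the consumer is unlikely to enter block $k$ holding less than $\ell_k$, or to go beyond block $q'$.

**Lemma 4.** *Every list has a strictly fine partition with at most $7A/\delta$ blocks. Every refinement of it is strictly fine.*

*Proof:* Give position $t$ the smallest level $\ell$ with $\sum_{j<t}e_j(\ell)<3L+5$. These levels are nondecreasing in $t$. The positions with no such level form a suffix, which becomes block $q'+1$ if it is nonempty. This gives (F1) and (F2) with the required margins.

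Over the positions of a single level $\ell$, the terms $e_t(\ell)$ sum to at most $3L+6$. By Lemma 3, the terms $C_t(\ell)^+$ sum to at most $3L+7$. So the total weight is at most $A/2$.

Cut wherever the level changes, and isolate each offer of weight above $\delta/4$. Cut each remaining run whenever its accumulated weight reaches $\delta/4$. There are at most $2A/\delta$ isolated offers, at most $2A/\delta$ completed runs and at most $2A/\delta+2/\eta+1$ incomplete runs, which proves the bound. In a refinement, each piece keeps its level. $\Box$

For a fine partition we define a recursion that ignores the order inside blocks. Let
$$\theta^k=\prod_{t\in I_k}\theta_t,\qquad U^k=\max_{t\in I_k}U_t,\qquad r_k(m)=a_k(m\vee\ell_k)-b_k(m\vee\ell_k),$$
and set
$$H_k(m)=\max\{0,\;r_k(m)+\theta^k\,\mathbb E H_{k+1}(m\vee U^k)\},\qquad H_{q'+1}=0. \tag{3}$$
Each $H_k$ is nonincreasing, and
$$0\le H_k(m)\le\sum_{k\le j\le q'}a_j(m\vee\ell_j)\le A. \tag{4}$$

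**Lemma 5.** *For every fine partition, $|G_1(0)-H_1(0)|=O(\eta)$.*

We defer the proof to the end of Section 3.2. We next show that a few numbers determine $H_1(0)$ approximately.

Let $\mathcal C$ consist of the levels, the point $\infty$, and the following points. For every offer $t$ that could be made and every multiple $y$ of $\gamma/N$ with $y\ge-A$ and $-s_t<y<C_t(0)$, include the unique solution of $C_t(x)=y$. At infinity, put $C_t(\infty)=-s_t$ and $e_t(\infty)=1-\theta_t$.

The set $\mathcal C$ has polynomial size and does not depend on the list. Between consecutive points of $\mathcal C$, each function $C_t\vee(-A)$ varies by at most $\gamma/N$.

For $\mathcal X\subseteq\mathcal C$, the *signature* of a partitioned list consists of the numbers
$$a_k(x),\quad\min\{b_k(x),A\},\quad d_k(x),\quad\rho_k(x)\qquad(k\le q,\ x\in\mathcal X).$$

**Lemma 6.** *Suppose a list has a strictly fine partition into $q\le\bar q$ blocks. Then there is a set $\mathcal X\subseteq\mathcal C$ of size $O(\bar qA/\gamma)$ with the following property. If another partitioned list has the same block sizes, and its signature is within $\gamma$ in every coordinate, then the two surpluses differ by $O(\eta)$.*

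*Proof:* By (4), replacing $b_k$ by $\min\{b_k,A\}$ does not change (3) for any fine partition. After this replacement, $r_k$ is nonincreasing and takes values in $[-A,A]$. It varies by at most $\gamma$ between consecutive points of $\mathcal C$.

Put the levels and $\infty$ into $\mathcal X$. For each $k\le q'$ and each multiple $y$ of $\gamma$ in $[-A,A]$, add the last point of $\mathcal C$ at which $r_k\ge y$ and its successor, when they exist. Then each $r_k$ varies by at most $\gamma$ between consecutive points of $\mathcal X$. Indeed, a larger variation would cross a multiple of $\gamma$, which would force the two points to be consecutive in $\mathcal C$.

Mark the second list by tildes. Since $\gamma\le\delta/4$ and $q\gamma\le1$, its partition is fine with the same $q'$ and the same levels.

Let $\hat m$ be the smallest point of $\mathcal X$ that is at least $m$. By monotonicity, both $r_k(m)$ and $\tilde r_k(m)$ are within $3\gamma$ of $r_k(\hat m)$. Let $H^\circ$ solve (3) for the first list with rewards $r_k(\hat m)$. Then $|H_1-H_1^\circ|\le3q\gamma$.

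Each $H^\circ_{k+1}$ is a step function of the form $\sum_{x\in\mathcal X}\beta_x\mathbf 1[m\le x]$, with $\beta_x\ge0$ and $\sum_x\beta_x\le A$. Consequently,
$$\theta^k\,\mathbb EH^\circ_{k+1}(m\vee U^k)=\sum_{x\in\mathcal X,\ x\ge m}\beta_x\rho_k(x).$$
Replacing $\rho_k$ by $\tilde\rho_k$ changes this expression by at most $A\gamma$. Backward induction gives $|\tilde H_1-H_1^\circ|\le q(A+3)\gamma=O(\eta)$. Applying Lemma 5 to both lists completes the proof. $\Box$

*The dynamic program.* Enumerate the units, the number $q\le\bar q$, and one set $\mathcal X$ of the above size for each scenario. Process the products one at a time. Each product is either skipped or placed in one of the $q$ blocks at a menu price, with at most $B$ products placed in total.

After each product, group the partial solutions by their exact block sizes and by their signatures in all scenarios, rounded down to multiples of $\gamma/N$. Keep one partial solution from each group. At the end, order each block arbitrarily. We call the resulting lists *candidates*.

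Return the candidate with the largest estimate of $\Psi$. To estimate a surplus, use the original utilities and the unit $Nw_j$. Replacing $C_t$ by $C_t\vee(-1)$ does not affect (1). Round these functions down to multiples of $\eta/N^2$. Then (1) is a recursion on step functions with polynomially many steps. It can be solved exactly, and the error is at most $\eta w_j$ in the original unit.

### 3.2 Performance analysis of Algorithm 1

**Theorem 1.** *For every instance of **P.C** with $K$ types, Algorithm 1 runs in time $\mathrm{size}^{\mathrm{poly}(K/\epsilon)}$ and returns a feasible solution with*
$$f^-(S^{\rm alg},\mathbf p^{\rm alg})\ge\mathrm{OPT}-O(\epsilon)W.$$

*Proof:* The signatures have $\mathrm{poly}(K/\epsilon)$ coordinates, all in $[0,N+A]$. Hence both the number of guesses and the number of groups satisfy the time bound.

Take any feasible $(S,\mathbf p)$ and round its prices as in Lemma 2. Apply Lemma 4 in every scenario and take the common refinement, which has at most $\bar q$ blocks. Consider the run with the correct units, this number of blocks, and the sets $\mathcal X$ from Lemma 6.

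Placing an offer updates each signature coordinate by a 1-Lipschitz map. By induction, after $i$ products some retained partial solution has the same block sizes as the corresponding part of $S$, and its signatures are within $i\gamma/N$ of that part's signatures. By Lemma 6, some candidate reproduces the surplus in each scenario of type $j$ to within $O(\eta)W_j$.

The selected candidate therefore has
$$\Psi\ge\Psi(S,\mathbf p)-O(\eta)W\ge\epsilon f(S,\mathbf p)-O(\epsilon^2)W. \tag{5}$$
The theorem follows from the second inequality of Lemma 1 and from $\mathrm{OPT}\le W$. $\Box$

It remains to prove Lemma 5.

*Proof of Lemma 5:* Delete the blocks after $q'$, and replace the reward $C_t(m)$ in block $k$ by $C_t(m\vee\ell_k)$. Let $G'_t$ solve (1) for this modified problem, and let $V_k$ be its value at the start of block $k$, with $V_{q'+1}=0$. Both $V_k(m)$ and $H_k(m)$ depend only on $m\vee\ell_k$. When we analyze block $k$, we may therefore assume $m\ge\ell_k$.

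**Step 1: $0\le G_1(0)-V_1(0)\le\eta$.** The first inequality follows from monotonicity of the rewards. For the second, follow the original optimal policy, which stops when $G_t$ vanishes at the current holding. Abort it if it is about to inspect an offer of block $k$ while holding less than $\ell_k$, or an offer beyond block $q'$. Until then the two problems give the same rewards, and aborting loses at most $1$.

By (F1), an abort of the first kind has probability at most $e^{-L}$ for each positive level.

For the second kind, assume $q'<q$, and take all sums over the first $q'$ blocks. If $\sum(1-\theta_t)\ge L$, she passes these blocks with probability at most $e^{-L}$. Otherwise (F2) gives $\sum\Pr[U_t>2]>2L+4$. Take the shortest prefix on which this last sum reaches $L$, and let $J$ be the rest of these blocks. Then $\sum_J\Pr[U_t>2]>L+3$. Since $C_t(2)\le C_t(1)-\Pr[U_t>2]$, the second part of Lemma 3 gives
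$$\sum_{t\in J}C_t(2)<(1+L)-(L+3)=-2.$$

Suppose $G_t(2)>0$ for all $t\in J$. Then $G_t(2)\le C_t(2)+G_{t+1}(2)$ throughout $J$, and summing contradicts $0\le G_t\le1$. Hence $G_t(2)=0$ for some $t\in J$. She inspects this offer only if no utility in the prefix exceeds $2$, which has probability at most $e^{-L}$.

The total probability of aborting is at most $(2/\eta+1)e^{-L}\le\eta$.

**Step 2: $V_1\le H_1+\delta(1+A)$.** We claim that
$$V_k(m)\le\max\{\delta,\;a_k(m)-(1-\delta)b_k(m)+\theta^k\mathbb EV_{k+1}(m\vee U^k)\}. \tag{6}$$
This is immediate for a block with one offer. For a larger block there are two cases.

- If $G'_t(m)=0$ for some $t\in I_k$, the optimal policy stops before inspecting $t$, because holdings never decrease. It gains at most $a_k(m)\le\delta$.
- Otherwise it inspects each $t\in I_k$ with probability at least $1-d_k(m)\ge1-\delta$, and the reward there is at most $C_t(m)$. This gives the second term of (6).

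Backward induction on (6) yields $V_k\le(1-\delta)H_k+\delta+\delta\sum_{j\ge k}\omega_j$, which proves the step.

**Step 3: $V_1\ge H_1-O(\eta)$.** A consumer who finds utility $x$ inside a block can either finish the block or give up the rest of the list. We bound the loss from the better of these options by
$$\mu_k(x)=\min\{b_k(x\vee\ell_k),\,H_{k+1}(x)\}.$$
From (3), $H_k(x)\le a_k(x\vee\ell_k)+H_{k+1}(x)-\mu_k(x)$. Summing over $k$ gives
$$\sum_k\mu_k(x)\le\sum_ka_k(x\vee\ell_k)\le A. \tag{7}$$
By Lemma 3 and (F2), $\sum_ka_k(2)\le A_1$. So (4) and (7) hold with $A_1$ in place of $A$ at every argument that is at least $2$.

Consider a block with more than one offer, with $H_{k+1}$ as the payoff for completing it. If $H_k(m)=0$, stop at once. Otherwise inspect until an interruption occurs or some utility $x>m$ appears. In the latter case, stop if $b_k(x)\ge H_{k+1}(x)$. If $b_k(x)<H_{k+1}(x)$, finish the block, but stop if a second utility above $m$ appears.

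The rewards collected while holding $m$ have expectation at least
$$(1-\delta)a_k(m)-b_k(m)\ge r_k(m)-\delta\omega_k.$$

To bound the rest, draw all utilities and interruptions of the block in advance. Let $\chi$ indicate that the block contains no interruption. The remaining rewards plus the final payoff are at least
$$\chi H_{k+1}(m\vee U^k)-\sum_{t\in I_k}\mu_k(U_t)\mathbf 1[U_t>m]-A\cdot\mathbf 1[\text{at least two utilities exceed }m].$$
If no utility exceeds $m$, this is an equality. If exactly one utility $x$ does, her shortfall from the first term is at most $\mu_k(x)$. If two or more do, her remaining rewards are at least minus the second term's sum, and the first term is at most $A$.

The last event has probability at most $\omega_k^2\le\delta\omega_k$. So the policy earns at least $H_k(m)-\Delta_k$, where
$$\Delta_k=\delta(1+A)\omega_k+\sum_{t\in I_k}\mathbb E\big[\mu_k(U_t)\mathbf 1[U_t>\ell_k]\big].$$
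For a block with one offer we may take $\Delta_k=0$. Backward induction gives $V_1\ge H_1-\sum_k\Delta_k$.

The first terms of the $\Delta_k$ sum to at most $\delta A(1+A)=O(\eta)$. We split the second terms at $u$.

There are at most $u/\eta+1$ possible utilities up to $u$. Each one above $\ell_k$ has total probability at most $\delta$ in block $k$. By (7), these utilities contribute at most $\delta(u/\eta+1)A=O(\eta)$.

For utilities above $u$, let $\pi_k=\sum_{t\in I_k}\Pr[U_t>u]\le\delta$. Their contribution in block $k$ is at most $\pi_kH_{k+1}(u)$. If $b_k(u)\ge H_{k+1}(u)$, this is at most $\delta\mu_k(u)$. Otherwise $b_k(u)=\mu_k(u)$, and
$$(u-2)\pi_k\le\sum_{t\in I_k}\big(C_t(2)-C_t(u)\big)\le a_k(2)+\mu_k(u).$$
Since $H_{k+1}(u)\le A_1$, the total over all blocks is at most $\delta A_1+2A_1^2/(u-2)=O(\eta)$. $\Box$

## 4. Multiplicative guarantees

For $\Lambda\ge1$, call a valuation $v$ *$\Lambda$-light* if, for all $0<x<z\le\infty$, there is a finite $p\in[x,z]$ with
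$$\int_x^z\Pr[v\ge y]\,dy\le\Lambda\,p\Pr[v\ge p].$$

**Lemma 7.** *A valuation with at most $h$ possible values is $h$-light. A valuation with a monotone hazard rate, meaning that $\Pr[v\ge y]$ is log-concave, is $e$-light.*

*Proof:* In the first case the integral is the area of at most $h$ rectangles. A rectangle with right endpoint $p$ has area at most $p\Pr[v\ge p]$.

In the second case, assume $\Pr[v\ge x]>0$ and let $Y=\min\{v,z\}-x$, conditioned on $v\ge x$. The function $g(y)=-\ln\Pr[Y\ge y]$ is convex, and $g(Y)$ is stochastically dominated by an exponential variable of mean one. Jensen's inequality gives $\Pr[Y\ge\mathbb EY]\ge1/e$. The integral equals $\Pr[v\ge x]\,\mathbb EY$, so $p=x+\mathbb EY$ works. $\Box$

**Theorem 2.** *If all valuations are $\Lambda$-light, then $\mathrm{OPT}\ge W/(16K\Lambda)$. Hence Algorithm 1 is a PTAS for **P.C** when $K$ and $\Lambda$ are fixed. For one type and finite supports of size at most $h$, a solution with $f\ge\mathrm{OPT}/(16h)$ can be found in polynomial time.*

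*Proof:* Every type yields nonnegative revenue, so it suffices to treat one type. Let $x\in[W/4,W/2]$ and $g_i=(\mathbb E(v_i-x)^+-s_i)^+$. Take a feasible sequence that maximizes $\sum_t\Theta_tg_t$ and contains only products with $g_t>0$. Applying $G_1(0)\le x+G_1(x)$ and (2) to a welfare-optimal sequence shows that this maximum is at least $W/2$.

Let $z_t$ solve $\mathbb E(v_t-z_t)^+=s_t$, with $z_t=\infty$ if $s_t=0$. Then $g_t=\int_x^{z_t}\Pr[v_t\ge y]\,dy$. Choose $p_t\in[x,z_t]$ with $g_t\le\Lambda p_t\Pr[v_t\ge p_t]$.

Call $t$ *acceptable* if $v_t\ge p_t$. At these prices $C_t(0)\ge0$. So on every suffix, it is optimal for the consumer to continue at least until she meets an acceptable product, and to buy something if she does.

For the suffix starting at $t$, consider all products that precede the first interruption. Let $\alpha_t$ be the probability that one of them is acceptable. Let $R_t$ be the expected price of the first acceptable one, counted as zero if there is none. Let $T_t$ be the expected sum of the prices of all acceptable ones. Then $T_1\ge W/(2\Lambda)$.

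If some $\alpha_t>1/4$, that suffix earns at least $x/4\ge W/16$.

Otherwise, the first acceptable product is the only one with conditional probability at least $3/4$. So suffix $t$ earns at least $\frac34R_t$. Moreover, $T_t\le R_t+\frac14\max_jT_j$, and hence $\max_tR_t\ge\frac34T_1$. Some suffix therefore earns at least $\frac9{16}T_1\ge W/(4\Lambda)$.

This proves the bound on $\mathrm{OPT}$, and Theorem 1 gives the PTAS. For the last claim, try $x=2^rw/4$ for $0\le r\le\lceil\log_2N\rceil$. A sequence of at most $B$ products maximizing $\sum_t\Theta_tg_t$ can be computed in polynomial time [1, 16]. Each $p_t$ can be chosen among the support points and $z_t$. Evaluate each suffix by backward induction, using the holding and its price as the state, and return the best. $\Box$

We now return to MNL. Let $v_i=q_i-c_i+\xi_i$, where $q_i$ is the quality and $c_i$ is the production cost. Let the outside option have value $\xi_0$, which the consumer knows from the start. The variables $\xi_0,\dots,\xi_N$ are independent and standard Gumbel. With zero inspection costs this is problem **P.B** of [21], since raising all negative markups to zero never lowers revenue there.

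**Corollary 1.** *For fixed $\epsilon$, in the query model, one can find in polynomial time a solution of this MNL problem with revenue at least $(1-O(\epsilon))\mathrm{OPT}-O(\epsilon)$. If all inspection costs vanish, the additive term can be removed.*

*Proof:* Round $\xi_0$ to $K=\mathrm{poly}(1/\epsilon)$ values with expected absolute error at most $\epsilon^2$. Each value $y$ defines a type with valuations $v_i-y$. The rounding changes $\Phi$ by at most $\epsilon^2$. By (5) and Lemma 1, running Algorithm 1 on these types loses $O(\epsilon)(W+1)$ in the original instance. If $w\le\epsilon/(KN)$, then $\mathrm{OPT}=O(\epsilon)$ and any solution suffices. Otherwise the running time is polynomial.

Let $W_0$ be the maximum welfare for outside option $0$, so that $W\le W_0+O(1)$. Gumbel variables have monotone hazard rates. The revenue bounds in the proof of Theorem 2 remain valid, for the same suffix, whenever $\xi_0\le0$. This event has probability $1/e$. Hence $W_0=O(\mathrm{OPT})$, which proves the first claim.

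Now suppose all inspection costs vanish. Let $\nu$ be the maximum of $\sum_t\Theta_te^{q_t-c_t-1}$ over feasible sequences. Since $pe^{-p}\le1/e$, we have $\mathrm{OPT}\le\nu$. Give a maximizing sequence unit markups, and let $Y$ be the total preference weight browsed. Then $\mathbb EY=\nu$, and $\mathbb EY^2\le2\nu^2$ because every suffix is feasible. By Cauchy–Schwarz, the revenue satisfies
$$\mathbb E\frac{Y}{1+Y}\ge\frac{\nu}{1+2\nu}.$$
If $\nu\le\epsilon$, this solution suffices. Otherwise $\mathrm{OPT}\ge\epsilon/2$, and we apply the first claim with accuracy $\epsilon^2$. $\Box$

## 5. Hardness for general valuations

**Theorem 3.** *For every fixed $\epsilon>0$, it is NP-hard to approximate **P.C** within a factor $h^{1-\epsilon}$, where $h$ is the largest support size and is part of the input. This holds for one type and $B=N$.*

We reduce from Vertex Cover. The products consist of one *gate* and several *baits*. The baits give the consumer much surplus but can earn almost no revenue. The gate earns revenue only if the baits behind it are ordered well enough to justify its inspection cost.

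### 5.1 An ordering problem

Take a graph with vertices $1,\dots,n$, a nonempty edge set $\mathcal E$ and minimum vertex cover size $\tau$. Put
$$\nu=n+2,\qquad M=4\nu^8,\qquad\varphi(j)=2\nu^2-(\nu-j)^2\quad(0\le j\le n+1).$$
The function $\varphi$ takes values in $[\nu^2,2\nu^2)$. Its increments are at least $3$, and its second differences equal $-2$.

There is one bait for each vertex and one for each edge. Bait $i$ has rewards $g_i(1),\dots,g_i(n+1)$. We write $\sigma_i(y)=\sum_{j\ge y}g_i(j)$, so that $\sigma_i(n+2)=0$.

- Vertex $i$ has $\theta_i=\varphi(i)/\varphi(i+1)$. Its reward $g_i(j)$ is $0$ for $j<i$, is $\varphi(i)/(2\varphi(1))$ for $j=i$, and is $M(1-\theta_i)$ for $j>i$.
- Edge $e$ has $\theta_e=1$. Its rewards are defined by $\sigma_e(y)=\varphi(y-1)-\mathbf 1[y-1\notin e]$ for $1\le y\le n+1$.

Every vertex has $1-\theta_i\ge\nu^{-2}$, and every reachability in a sequence of baits exceeds $1/2$.

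All rewards lie in $[-M,M]$ and are nondecreasing in $j$. For an edge, this holds because the indicator changes a second difference by at most $2$, and because $g_e(n)<0<g_e(n+1)$.

For a sequence $S$ of baits, define
$$D(S)=\sum_{j=1}^{n+1}\ \max_{0\le r\le|S|}\ \sum_{t\le r}\Theta_tg_t(j).$$
Also put
$$D_0=M\sum_{i=1}^n\frac{\varphi(1)}{\varphi(i)}(1-\theta_i)(n+1-i)+\frac n2+|\mathcal E|\varphi(1).$$

**Lemma 8.** $\max_SD(S)=D_0-\tau/2$.

*Proof:* The rewards are nondecreasing in $j$, so the largest maximizing $r$ is nondecreasing in $j$. Label position $t$ by the first $j$ whose prefix contains $t$, or by $n+2$ if there is none. Conversely, any nondecreasing labels determine such prefixes. Therefore
$$D(S)=\max\Big\{\sum_t\Theta_t\sigma_t(y_t):\ 1\le y_1\le y_2\le\dots\le n+2\Big\}. \tag{8}$$
We may assume that $S$ contains all baits, since missing baits can be appended with label $n+2$.

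Given a vertex cover, list the vertices in increasing order. Label vertex $i$ by $i+1$ if it is in the cover and by $i$ otherwise. Put each edge just before an endpoint $i$ in the cover, with label $i+1$. Each edge contributes $\varphi(1)$, and each cover vertex loses $1/2$ relative to $D_0$. This proves the lower bound.

For the upper bound, take an optimal sequence with optimal labels. The terms of (8) that contain $M$ are
$$M\sum_{i=1}^n\Theta_i(1-\theta_i)\min\{n+1-i,\ n+2-y_i\},$$
where $\Theta_i$ and $y_i$ are the reachability and label of vertex $i$. The other terms have a sum in $[0,\nu^4]$.

Suppose vertex $i'>i$ directly precedes vertex $i$ among the vertices, and has reachability $\Theta$. Exchanging them raises $\sum_i\Theta_i(1-\theta_i)(n+1-i)$ by
$$\Theta(1-\theta_i)(1-\theta_{i'})(i'-i)\ge\nu^{-4}/2.$$
So if the vertices are not in increasing order, the terms containing $M$ fall short of those in the construction above by at least $2\nu^4$. A label $y_i>i+1$ causes at least the same shortfall. The other terms cannot compensate. Hence the vertices are in increasing order and $y_i\le i+1$ for all $i$.

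Let $Q=\{i:y_i=i+1\}$. The vertices lose $|Q|/2$ relative to $D_0$.

Consider an edge $e$ whose next vertex in the sequence is $i$, with $i=n+1$ if there is none. Its reachability is $\varphi(1)/\varphi(i)$, and its label $y$ is at most $i+1$. We have $\sigma_e(y)\le\varphi(i)-1$ unless $y=i+1$ and $i\in e$. In that exceptional case $\sigma_e(y)=\varphi(i)$ and $i\in Q$.

Thus no edge contributes more than $\varphi(1)$, and each edge not covered by $Q$ loses more than $1/2$. Since $|Q|$ plus the number of uncovered edges is at least $\tau$, the total loss is at least $\tau/2$. $\Box$

### 5.2 Proof of Theorem 3

We must decide whether $\tau\le b$, for a given integer $b\le n$. Let $N=n+|\mathcal E|+1$ and $Z=32(n+1)N^2M^2$. For an integer $\kappa$ to be chosen later, put
$$X_j=Z^{(\kappa+1)(n+1-j)},\qquad j=1,\dots,n+1.$$

*The baits.* Every bait has inspection cost $M$. Set $g_i(0)=-M$. For $1\le j\le n+1$ and $1\le r\le\kappa$, let
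$$\Pr[v_i=X_jZ^r]=\frac{g_i(j)-g_i(j-1)}{\kappa X_jZ^r},$$
and let $v_i=0$ otherwise. Then $\Pr[v_i>0]\le2M/Z$. The positive values are distinct powers of $Z$, and each contributes at most $2M/\kappa$ to the mean. Hence
$$p\Pr[v_i\ge p]\le4M/\kappa\qquad\text{for every }p\ge0. \tag{9}$$

The values above $X_j$ are all at least $ZX_j$, and together they contribute $g_i(j)+M$ to the mean. At price zero we therefore have
$$g_i(j)-2M/Z\le C_i(X_j)\le g_i(j).$$
It follows that every sequence $S$ of baits at zero prices satisfies
$$\frac{D(S)}{n+1}-\frac1{8(n+1)}\ \le\ \frac1{n+1}\sum_{j}G_1(X_j)\ \le\ \frac{D(S)}{n+1}. \tag{10}$$

The upper bound is (2). For the lower bound, a consumer holding $X_j$ inspects the prefix that is optimal in the definition of $D(S)$, but stops at the first positive value. A positive value occurs with probability at most $2NM/Z$. She thus loses at most
$$N\Big(\frac{2NM^2}{Z}+\frac{2M}{Z}\Big)\le\frac1{8(n+1)}.$$

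*The gate.* Its valuation $X$ is uniform on $\{X_1,\dots,X_{n+1}\}$. Its continuation probability is $1$, and its inspection cost is
$$\mathbb EX+\frac{D_0-b/2-1/4}{n+1}.$$

*Suppose $\tau>b$.* By Lemma 8 and (10), inspecting the gate and then continuing optimally has gain at most $-1/(4(n+1))$ at holding zero and zero prices. This holds whichever baits follow the gate. A higher holding or higher prices can only reduce the gain. So the gate is never inspected, and (9) gives $\mathrm{OPT}\le4NM/\kappa$.

*Suppose $\tau\le b$.* Display the gate first, followed by a sequence that maximizes $D$. At zero prices, the gain from starting to browse is at least $1/(8(n+1))$. Charge $1/(16(n+1))$ for the gate and nothing for the baits. The consumer strictly prefers to start. Since $X\ge1$, she buys the gate unless some bait has positive value, which has probability at most $1/2$. So $\mathrm{OPT}\ge1/(32(n+1))$.

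The ratio between the two cases is at least $\kappa/(128(n+1)NM)$, while $h\le(n+1)\kappa+1$. For a suitable $\kappa=\nu^{O(1/\epsilon)}$, this ratio exceeds $h^{1-\epsilon}$. All numbers have polynomially many bits. $\Box$

In these instances $W\le NM$, which is polynomial in $n$. Hence, unless P = NP, the guarantee of Theorem 1 cannot be obtained in time polynomial in both the input length and $1/\epsilon$.

## 6. Conclusion

We studied joint sequencing and pricing for a cascade browser who has independent valuations and stops optimally, with prices at least production costs. For a fixed number of types, light tails give a PTAS. For one type and general finite distributions, the best polynomial-time ratio lies between $h^{1-\epsilon}$ and $16h$, unless P = NP. The exponent of our scheme is a large polynomial in $K/\epsilon$, and we do not know whether it can be made an absolute constant. We also leave open the case of prices below cost, and the case of heavy tails with inspection costs but no interruptions.
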